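# A Half-Degree Principle for Exact Loop Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop acceleration describes $n$ iterations of a loop by a quantifier-free formula. The exact techniques of the acceleration calculus of Frohn and Fuhs test the guard only in the first and the last iteration. We ask which other iterations have to be tested, and which arithmetic is needed to name them.

We consider integer loops with polynomial closed forms and conjunctive polynomial guards. If the guard has degree $d$ in the loop counter, then it suffices to add tests next to the roots of certain polynomials of degree at most $d/2$. Hence integer division accelerates all such loops exactly up to degree 3, rounded square roots up to degree 5, and rounded radicals up to degree 9.

We also prove matching lower bounds, which determine the required arithmetic for every linear loop in this class whose guard is a single inequation. For integer division, the lower bound covers all quantifier-free formulas over $+,-,\cdot,\mathrm{div}$. For roots, it covers formulas in which rounded roots are not passed to further divisions or roots.

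## 1 Introduction

Acceleration techniques replace a single-path loop by a quantifier-free formula that relates the values of the variables before and after $n$ iterations. Once a closed form for the update is known, it remains to express that the guard holds in each of these iterations. The calculus of Frohn and Fuhs [8, 9] does so by exploiting monotonicity, and it is still used for this step in recent work [10, 11].

However, the calculus is in general not exact if an expression in the guard can fall and then rise again. For the loop

$$\textbf{while } x_3>0 \textbf{ do } (x_1,x_2,x_3)\leftarrow(x_1+1,\;x_2-x_1,\;x_3+x_2), \tag{$\mathcal T_{cubic}$}$$

whose closed form is cubic, it fails altogether [9, Sect. 9.1]. Frohn and Fuhs leave open whether it handles all linear loops with conjunctive guards and quadratic closed forms.

In this paper, we determine which arithmetic is needed to accelerate loops with polynomial closed forms exactly. Along a run, each inequation of a conjunctive polynomial guard becomes a polynomial $p$ in the loop counter, say of degree $d$. The obvious places to test the guard are the critical points of $p$, which are roots of a polynomial of degree $d-1$. We show that degree $\lfloor d/2\rfloor$ suffices. The reason is that we need not locate the minima of $p$. It is enough to find *some* point in each bounded component of the set where $p\le0$. This gives the following thresholds.

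| Available besides $+,-,\cdot$ | Suffices up to degree | Fails for a linear loop of degree |
|---|---|---|
| integer division | 3 | 4 |
| division and rounded real radicals | 5 | 6 |
| division and rounded complex radicals | 9 | 10 |
| division and rounded roots of polynomials of degree $\le k$ | $2k+1$ | $2k+2$ |

The first row concerns the quantifier-free fragment of non-linear integer arithmetic, with arbitrarily nested divisions. In particular, $\mathcal T_{cubic}$ has a short exact acceleration in this logic. In the other rows, the negative results assume that rounded roots are combined only by $+,-,\cdot$ and comparisons. None of our formulas contain auxiliary variables or variable exponents.

Section 2 introduces our loops and formulas, and Section 3 recalls existing techniques. Section 4 presents the new technique, and Section 5 proves the lower bounds. We discuss related work in Section 6 and conclude in Section 7.

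## 2 Preliminaries

We consider loops $\mathcal T=\langle\varphi,\vec a\rangle$ of the form

$$\textbf{while } \varphi \textbf{ do } \vec x\leftarrow\vec a,$$

where $\vec x$ ranges over $\mathbb Z^m$ and $\vec a$ maps $\mathbb Z^m$ to $\mathbb Z^m$. Unless stated otherwise, we assume:

* The guard $\varphi$ is a conjunction of inequations $e>0$ with $e\in\mathbb Z[\vec x]$.
* The update has a *polynomial closed form*, i.e., $\vec a^{\,t}(\vec x)$ is given for all $t\in\mathbb N$ by a vector of polynomials from $\mathbb Q[\vec x,t]$.

The *guard polynomial* of $e>0$ is $p(\vec x,t)=e(\vec a^{\,t}(\vec x))$, scaled by a positive integer so that its coefficients are integers. We write $p_{\vec x}$ for the univariate polynomial $p(\vec x,\cdot)$. The *degree* of $\mathcal T$ is the largest degree in $t$ of its guard polynomials. A loop is *linear* if $\vec a$ and all $e$ have degree at most 1 in $\vec x$.

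We write $\vec x\to^n_{\mathcal T}\vec x'$ if $\vec x'=\vec a^{\,n}(\vec x)$ and $p(\vec x,t)>0$ for all guard polynomials $p$ and all integers $0\le t<n$. As in [9], a formula $\psi(\vec x,n,\vec x')$ *approximates* $\mathcal T$ if it implies $\vec x\to^n_{\mathcal T}\vec x'$ for all $n>0$. It is *equivalent* to $\mathcal T$ if the converse holds as well.

*Integer terms* are built from variables and integer constants with $+,-,\cdot$, and $\mathrm{div}$. Here $u\ \mathrm{div}\ v=\lfloor u/v\rfloor$ if $v\ne0$, and $u\ \mathrm{div}\ 0=0$. Remainders and other rounding conventions can be expressed by case analysis on signs.

**Definition 1 ($\mathcal E$-Formula).** Let $\mathcal E$ be a set of real-valued expressions. An *$\mathcal E$-formula* is a Boolean combination of inequations $P(w_1,\dots,w_j)>0$ with an integer polynomial $P$. Each $w_i$ is an integer term or has the form $\lfloor\tau(u_1,\dots,u_l)\rfloor$ with $\tau\in\mathcal E$ and integer terms $u_1,\dots,u_l$.

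**Definition 2 (Root Classes).** The following sets $\mathcal E$ are called *root classes*. Each has a *capacity* $\kappa(\mathcal E)$.

* For $k\geq1$, the class $\mathcal E_k$ has capacity $k$. It consists of the expressions $\mathrm{root}_i(y_0,\dots,y_k)$ for $1\le i\le k$, denoting the $i$-th smallest real root of $y_0+y_1t+\dots+y_kt^k$.
* The class $\mathcal E_{real}$ has capacity 2. It consists of all expressions built from variables and integers with $+,-,\cdot,/$, and real $j$-th roots.
* The class $\mathcal E_{rad}$ has capacity 4. It consists of the real parts of such expressions, evaluated in $\mathbb C$ with principal $j$-th roots.

Undefined operations, including roots of the zero polynomial, yield 0.

All these expressions denote semialgebraic functions. As $\lfloor\mathrm{root}_1(u_0,u_1)\rfloor=(-u_0)\ \mathrm{div}\ u_1$, the $\mathcal E_1$-formulas are just the quantifier-free formulas over integer terms.

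## 3 Existing Acceleration Techniques

The calculus of [9] processes the conjuncts of a guard one after another. A *conditional acceleration technique* receives a loop $\langle\chi,\vec a\rangle$ and the conjunction $\check\varphi$ of the conjuncts processed so far, and it returns a formula $\psi$. It is *exact* if, for all $n>0$,

$$\vec x\to^n_{\langle\check\varphi,\vec a\rangle}\vec x'\ \land\ \psi\implies\vec x\to^n_{\langle\chi,\vec a\rangle}\vec x'
\qquad\text{and}\qquad
\vec x\to^n_{\langle\chi\land\check\varphi,\vec a\rangle}\vec x'\implies\psi .$$

If all steps are exact, then the conjunction of their results is equivalent to the loop.

The exact techniques of [9] test $\chi$ at $t=0$ (*monotonic increase*), at $t=n-1$ (*monotonic decrease*), or at both (*eventual decrease*). *Eventual increase* only approximates. For our loops, all four return polynomial inequations without division. Such formulas are already too weak in degree 2.

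**Example 1.** Consider the loop

$$\textbf{while } x_1>0 \textbf{ do } (x_1,x_2,x_3)\leftarrow(x_1+x_2,\;x_2+x_3,\;x_3). \tag{$\mathcal T_{quad}$}$$

From $\vec x(s)=(s^2,\,4-4s,\,8)$, the value of $x_1$ after $t$ iterations is $(2t-s)^2$. So for $s>0$, the loop can be executed $s$ times iff $s$ is odd.

Now substitute $\vec x(s)$, $s$, and $\vec a^{\,s}(\vec x(s))$ for $\vec x$, $n$, and $\vec x'$ in a Boolean combination of polynomial inequations. The truth value of the result is eventually constant in $s$. Hence no such formula is equivalent to $\mathcal T_{quad}$.

Thus, if exactness is required, the question from [9] about quadratic closed forms has a negative answer for the four techniques above. The answer becomes positive with the technique of the next section.

## 4 Acceleration via Test Points

### 4.1 Testing the Guard in Valleys

If a polynomial is positive at both ends of a run but not in between, then the run passes through a bounded component of the set where it is non-positive.

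**Definition 3 (Valley, Valley Number).** A *valley* of $p\in\mathbb R[t]$ is a bounded connected component of $\{t\in\mathbb R\mid p(t)\le0\}$. If $p$ has degree $d\ge1$, then its *valley number* is

$$\mathrm{val}(p)=\begin{cases}d/2-1&\text{if $d$ is even and the leading coefficient of $p$ is negative,}\\ \lfloor d/2\rfloor&\text{otherwise.}\end{cases}$$

Constants have valley number 0. For a loop, $\mathrm{val}(\mathcal T)$ is the maximum of $\mathrm{val}(p_{\vec x})$ over all guard polynomials $p$ and all $\vec x\in\mathbb Z^m$.

A valley is a compact interval, possibly a single point, and its endpoints are roots of $p$. One known point in each valley is all we need.

**Theorem 1 (Conditional Acceleration via Test Points).** Let $\chi$ be an inequation with guard polynomial $p$, and let $\Theta$ be a finite set of real-valued expressions in $\vec x$. Assume that for each $\vec x\in\mathbb Z^m$ satisfying $\check\varphi$, every valley of $p_{\vec x}$ contains $\tau(\vec x)$ for some $\tau\in\Theta$. Then the technique that maps $(\langle\chi,\vec a\rangle,\check\varphi)$ to the following formula is exact:

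$$\vec x'=\vec a^{\,n}(\vec x)\ \land\ p(\vec x,0)>0\ \land\ p(\vec x,n-1)>0\ \land\ \bigwedge_{\tau\in\Theta}\ \bigwedge_{t\in\{\lfloor\tau\rfloor,\lfloor\tau\rfloor+1\}}\big(0\le t<n\implies p(\vec x,t)>0\big).$$

*Proof.* Every run of length $n>0$ satisfies the formula.

Conversely, assume the formula and $\vec x\to^n_{\langle\check\varphi,\vec a\rangle}\vec x'$. As $n>0$, $\check\varphi(\vec x)$ holds. Suppose that $p(\vec x,t_0)\le0$ for an integer $0\le t_0<n$. Since $p_{\vec x}$ is positive at $0$ and $n-1$, the point $t_0$ lies in a valley $I\subseteq(0,n-1)$. Let $\tau\in\Theta$ have its value in $I$.

If $t_0\le\tau$, then $t_0\le\lfloor\tau\rfloor\le\tau$. Otherwise, $\tau<\lfloor\tau\rfloor+1\le t_0$. In both cases $I$ contains one of the tested integers, which contradicts the formula. ∎

Superfluous test points are harmless. So it does not matter which values the expressions in $\Theta$ take where they are not needed.

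### 4.2 Halving the Degree

Let $f$ be a non-constant polynomial over a field. Every polynomial $p$ has a unique *$f$-adic expansion* $p=q_0+q_1f+q_2f^2+\cdots$ with $\deg q_i<\deg f$. The next lemma uses it to lower the degree of a polynomial that has a root in a valley.

**Lemma 1 (Descent).** Let $I$ be a valley of $p\in\mathbb R[t]$. Let $f\in\mathbb R[t]$ be non-zero, with a root in $I$ and $\deg f>\mathrm{val}(p)$. Let $q_0,q_1$ be the first two digits of the $f$-adic expansion of $p$. Then one of $f',q_0,q_1$ is non-zero and has a root in $I$.

*Proof.* Since $\deg f>\mathrm{val}(p)$, either $\deg p<2\deg f$, or $\deg p=2\deg f$ and the leading coefficient of $p$ is negative. Hence

$$p=q_0+q_1f-cf^2\qquad\text{for a constant } c\ge0 .$$

Suppose that the claim fails. Then $f'$ has no root in $I$, and each of $q_0,q_1$ is zero or has no root in $I$. Choose an interval $[u,v]$ with $I$ in its interior, so close to $I$ that the same holds on $[u,v]$ and that $p(u)>0$ and $p(v)>0$.

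Let $z\in I$ be a root of $f$. Then $q_0(z)=p(z)\le0$, so $q_0\le0$ on $[u,v]$. As $f$ is strictly monotonic on $[u,v]$, the values $f(u)$ and $f(v)$ have opposite signs. The sign of $q_1$ is constant on $[u,v]$. Thus $q_1f\le0$ at $u$ or at $v$. At this point all three summands of $p$ are non-positive, a contradiction. ∎

The descent can be carried out symbolically. For $p\in\mathbb Z[\vec x][t]$, let $\mathcal D(p)$ be the smallest set that contains $p$ and is closed under the following rule. If $f\in\mathcal D(p)$ has degree $j\ge1$ in $t$ and leading coefficient $\ell\in\mathbb Z[\vec x]$, then $\mathcal D(p)$ also contains

$$f-\ell t^j,\qquad \partial f/\partial t,\qquad \ell^Nq_0,\qquad \ell^Nq_1 .$$

Here $q_0,q_1\in\mathbb Z[\vec x,1/\ell][t]$ are the first two digits of the $f$-adic expansion of $p$, and $N$ is the least natural number that clears their denominators. All four polynomials have degree below $j$ in $t$. So $\mathcal D(p)$ is finite and computable, and its size is bounded in terms of the degree of $p$ in $t$ alone.

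**Theorem 2 (Half-Degree Principle).** Let $p\in\mathbb Z[\vec x][t]$, let $\vec x\in\mathbb Z^m$, and let $I$ be a valley of $p_{\vec x}$. Then $I$ contains a root of $f_{\vec x}$ for some $f\in\mathcal D(p)$ whose leading coefficient does not vanish at $\vec x$ and whose degree in $t$ is at most $\mathrm{val}(p_{\vec x})\le\frac12\deg p_{\vec x}$.

*Proof.* Consider all $f\in\mathcal D(p)$ such that $f_{\vec x}$ is non-zero and has a root in $I$. The polynomial $p$ is one of them. Choose one whose degree $j$ in $t$ is minimal, and note that $j\ge1$.

Its leading coefficient $\ell$ does not vanish at $\vec x$, as otherwise $f-\ell t^j$ would contradict minimality. Hence the $f$-adic expansion of $p$ specializes to the $f_{\vec x}$-adic expansion of $p_{\vec x}$. If $j>\mathrm{val}(p_{\vec x})$, then by Lemma 1 one of $\partial f/\partial t$, $\ell^Nq_0$, $\ell^Nq_1$ contradicts minimality. ∎

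**Theorem 3 (Exact Acceleration).** Let $\mathcal E$ be a root class, and let $\mathcal T$ be a loop with polynomial closed form and conjunctive polynomial guard. If $\mathrm{val}(\mathcal T)\le\kappa(\mathcal E)$, then one can compute an $\mathcal E$-formula that is equivalent to $\mathcal T$. In particular, this holds if $\mathcal T$ has degree at most $2\kappa(\mathcal E)+1$.

*Proof.* For each $1\le j\le\kappa(\mathcal E)$, there is a finite list of expressions from $\mathcal E$ whose values include all real roots of every real polynomial of degree $j$. For $\mathcal E_k$, this holds by definition. For $\mathcal E_{real}$, we use the linear and quadratic formulas. For $\mathcal E_{rad}$, we add the formulas of Cardano and Ferrari, listing all branches and degenerate cases.

Given a guard polynomial $p$, apply these lists to the coefficients of all $f\in\mathcal D(p)$ whose degree in $t$ lies between 1 and $\kappa(\mathcal E)$. By Theorem 2, the resulting set $\Theta$ satisfies the assumption of Theorem 1 with $\check\varphi=\top$. The conjunction of the resulting formulas is equivalent to $\mathcal T$. ∎

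Within the calculus, it even suffices that $\check\varphi$ implies $\mathrm{val}(p_{\vec x})\le\kappa(\mathcal E)$. For example, integer division handles a quartic guard polynomial once an earlier step has shown that its coefficient of $t^4$ is non-positive. If the valley number is 0, then $\Theta$ may be empty, and only the first and the last iteration are tested.

### 4.3 Cubic Loops

Up to degree 3, two rational test points suffice.

**Corollary 1 (Acceleration of Cubic Loops).** If $p=c_3t^3+c_2t^2+c_1t+c_0$ with $c_i\in\mathbb Z[\vec x]$, then Theorem 1 applies with $\check\varphi=\top$ and $\Theta=\{\tau_1,\tau_2\}$, where

$$\tau_1=\frac{-c_2}{3c_3},\qquad \tau_2=\frac{9c_0c_3-c_1c_2}{2(c_2^2-3c_1c_3)} .$$

*Proof.* Fix $\vec x$ and a valley $I$. By Rolle's theorem, or by Lemma 1 with $f=p$, the derivative $p'$ has a root in $I$. If $c_3=0$, then $c_2\ne0$ and this root is $-c_1/(2c_2)=\tau_2$.

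Otherwise, apply Lemma 1 to $f=p'$. We have

$$9c_3\,p=(3c_3t+c_2)\,p'-2(c_2^2-3c_1c_3)\,t+(9c_0c_3-c_1c_2).$$

So $p''$ and $q_1$ vanish only at $\tau_1$. If $q_0$ is non-zero and has a root, then this root is $\tau_2$. ∎

**Example 2.** The guard polynomial of $\mathcal T_{cubic}$ is

$$-t^3+3(1-x_1)\,t^2+(3x_1+6x_2-2)\,t+6x_3 .$$

Corollary 1 yields

$$\tau_1=1-x_1,\qquad \tau_2=\frac{(x_1-1)(3x_1+6x_2-2)-18x_3}{2\,(3x_1^2-3x_1+6x_2+1)} .$$

So $\mathcal T_{cubic}$ is accelerated exactly by six tests and a single integer division. For instance, starting from $(-5,-11,19)$, the update gives $x_3$ the values $19,8,2,0,1,4,8,12,\dots$ Here $\tau_2=3.12$, and the test at $t=3$ detects the violation.

## 5 Limits of Exact Acceleration

We now show that the condition in Theorem 3 is necessary for every linear loop whose guard is a single inequation. The result covers all $\mathcal E$-formulas, whether or not they are based on test points.

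We construct a curve of inputs $\vec x(s)$ on which the behavior of the loop depends on the fractional part of $\alpha s$, for an algebraic number $\alpha$ of our choice. Then we choose $\alpha$ so that no $\mathcal E$-formula can observe this fractional part. We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for the distance from $z$ to the nearest integer.

### 5.1 Hard Inputs

**Lemma 2 (Hard Inputs).** Let $\mathcal T$ be a linear loop whose guard is a single inequation. Let $\alpha\in(0,1)$ be algebraic of degree $k$, with $2\le k\le\mathrm{val}(\mathcal T)$ and with no other conjugate in $[0,1]$. Then there are $\beta\in\mathbb Q$ and $\vec x(s)\in\mathbb Q[s]^m$ with $\vec x(0)\in\mathbb Z^m$ such that the following holds for all large integers $s$ with $\vec x(s)\in\mathbb Z^m$:

1. If $\|\alpha s-\beta\|<1/10$, then $\mathcal T$ cannot be executed $s$ times from $\vec x(s)$.
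2. If $\|\alpha s-\beta\|>2/5$, then $\mathcal T$ can be executed $s$ times from $\vec x(s)$.

*Proof.* Let $p$ be the guard polynomial. Choose $\vec x_0\in\mathbb Z^m$ with $\mathrm{val}(p_{\vec x_0})=\mathrm{val}(\mathcal T)$. Let $d$ and $\ell$ be the degree and the leading coefficient of $p_{\vec x_0}$. Then $d\ge2k\ge4$, and $d>2k$ if $\ell<0$.

We first show that the lower coefficients can be prescribed freely. Since $\mathcal T$ is linear, $L(\vec x)=p_{\vec x}-p_{\vec 0}$ is a linear map from $\mathbb Q^m$ to $\mathbb Q[t]$. Let $V$ be its image, and let $\Delta f(t)=f(t+1)-f(t)$. For every $\vec x$, we have

$$\Delta p_{\vec x}=p_{\vec a(\vec x)}-p_{\vec x}=L(\vec a(\vec x)-\vec x)\in V .$$

It follows that $\Delta V\subseteq V$. So $V$ contains $\Delta p_{\vec x_0},\dots,\Delta^dp_{\vec x_0}$, whose degrees are $d-1,\dots,0$. Hence $V$ contains all rational polynomials of degree below $d$. Consequently, for each $h\in s\,\mathbb Q[s,t]$ of degree below $d$ in $t$, there is a vector $\vec x(s)\in\mathbb Q[s]^m$ with

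$$\vec x(0)=\vec x_0\qquad\text{and}\qquad p(\vec x(s),t)=p_{\vec x_0}(t)+h(s,t).$$

Next, we choose $h$. There are $\beta,\ell'\in\mathbb Q$ with

$$p_{\vec x_0}(t)=\ell\,(t+\beta)^d+\ell'(t+\beta)^{d-2}+(\text{terms of degree at most } d-3).$$

Let $\mu$ be the monic minimal polynomial of $\alpha$, and define

$$P(z)=\begin{cases}\ell\,\mu(z)^2(z+1)^{d-2k}&\text{if }\ell>0,\\ \ell\,\mu(z)^2(z-2)(z+1)^{d-2k-1}&\text{if }\ell<0.\end{cases}$$

Then $P$ has degree $d$ and leading coefficient $\ell$. Moreover, $P(z)=(z-\alpha)^2G(z)$ for a real polynomial $G$ that is positive on $[0,1]$. Choose $c\in\mathbb Q$ such that

$$\delta:=\frac{c-\ell'\alpha^{d-2}}{G(\alpha)}\in\Big(\frac1{25},\frac9{100}\Big),$$

and let

$$h(s,t)=s^dP\Big(\frac{t+\beta}{s}\Big)-\ell\,(t+\beta)^d-c\,s^{d-2}.$$

This polynomial is divisible by $s$ and has degree below $d$ in $t$. Let $\vec x(s)$ be the corresponding vector.

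Finally, we determine the sign of the guard polynomial. With $z=(t+\beta)/s$, we have, uniformly for $0\le t\le s$,

$$s^{2-d}\,p(\vec x(s),t)=(t+\beta-\alpha s)^2\,G(z)+\ell'z^{d-2}-c+O(1/s).$$

For large $s$, the values $G(z)$ are bounded below by a positive constant. So there is a constant $C\ge1$ such that the right-hand side is positive whenever $|t+\beta-\alpha s|>C$. For the remaining $t$, we have $z=\alpha+O(1/s)$, and the right-hand side equals

$$G(\alpha)\big((t+\beta-\alpha s)^2-\delta\big)+O(1/s).$$

In case 2, this is positive for each of these integers $t$, as $(2/5)^2>\delta$. In case 1, it is negative for the integer nearest to $\alpha s-\beta$, as $(1/10)^2<\delta$. This integer lies in $[0,s)$ for large $s$, because $0<\alpha<1$. ∎

### 5.2 Formulas on Polynomial Curves

Along a polynomial curve, integer division eventually behaves like a polynomial on a suitable arithmetic progression. This observation is known (cf. [6, 16]), and we include the short proof.

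**Lemma 3 (Integer Terms).** Let $\vec y(s)$ be a vector over $\mathbb Q[s]$ such that $\vec y(0)$ is integral, and let $u(\vec y)$ be an integer term. Then there are $N\ge1$ and $\tilde u\in\mathbb Q[s]$ such that, for all large multiples $s$ of $N$, the vector $\vec y(s)$ is integral and $u(\vec y(s))=\tilde u(s)$.

*Proof.* We start with a common denominator $N$ of the coefficients of $\vec y(s)$ and use induction on $u$. Replacing $N$ by a multiple preserves the claim for subterms. The only non-trivial case is $u=u_1\ \mathrm{div}\ u_2$ with $\tilde u_2\ne0$.

Write $\tilde u_1/\tilde u_2=q+\rho$, where $q\in\mathbb Q[s]$ and $\rho$ is a rational function that tends to 0. Enlarge $N$ so that $q(s)-q(0)$ is an integer for all multiples $s$ of $N$. For large such $s$, the value of $u$ is $q(s)-q(0)+\lfloor q(0)+\rho(s)\rfloor$. The last summand is eventually constant, since the sign of $\rho$ is eventually constant. ∎

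To handle roots, we use the following standard facts [1]. A semialgebraic function of $s$ is given, for large $s$, by a convergent Puiseux series in $1/s$. Moreover, the Puiseux series over $\overline{\mathbb Q}$ form an algebraically closed field. For a $\mathbb Q$-vector space $E\subseteq\mathbb R$, let $H_E$ be the set of finite sums of terms $c\,s^r$ with $c\in E$ and rational $r>0$.

**Lemma 4 (Coefficients of Roots).** For each root class $\mathcal E$, there is a $\mathbb Q$-vector space $E$ with $\mathbb Q\subseteq E\subseteq\mathbb R$ such that:

1. For all $\tau\in\mathcal E$ and $u_1,\dots,u_l\in\mathbb Q[s]$, the function $\tau(u_1(s),\dots,u_l(s))$ is, for large $s$, the sum of an element of $H_E$ and a bounded semialgebraic function.
2. Some real algebraic number of degree $\kappa(\mathcal E)+1$ does not belong to $E$.

*Proof.* For 1, it suffices to show that all coefficients of the Puiseux series lie in $E$. For 2, we use that $t^j-t-1$ has Galois group $S_j$ over $\mathbb Q$ for all $j\ge2$ [19]. This polynomial has a root in $(1,2)$.

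*Case $\mathcal E_k$.* Let $E$ be the $\mathbb Q$-span of the real algebraic numbers of degree at most $k$. The series is 0 or a root of a non-zero polynomial of degree at most $k$ over $\mathbb Q[s]$. Applying an automorphism of $\overline{\mathbb Q}$ to its coefficients yields another root. So each coefficient has at most $k$ conjugates, which proves 1.

Let $\alpha$ be a real root of $t^{k+1}-t-1$. If $k=1$, then $\alpha\notin\mathbb Q=E$. Let $k\ge2$, and suppose that $\alpha$ is a rational combination of numbers $\gamma_i$ of degree at most $k$. Consider the Galois group of a finite normal extension of $\mathbb Q$ that contains all these numbers.

The conjugates of $\alpha$ sum to 0. So they span a copy of the standard representation of $S_{k+1}$, which is irreducible of dimension $k$. This module lies in the sum of the modules spanned by the conjugates of the $\gamma_i$. Each of those is a quotient of a permutation module of dimension at most $k$, and such a permutation module has a trivial summand. Hence their irreducible constituents have dimension at most $\max(1,k-1)<k$, a contradiction.

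*Cases $\mathcal E_{real}$ and $\mathcal E_{rad}$.* For $\mathcal E_{real}$, let $F$ be the smallest subfield of $\mathbb R$ that is closed under real roots. For $\mathcal E_{rad}$, let $F$ be the smallest subfield of $\mathbb C$ that contains all $j$-th roots of its elements, for all $j$. In both cases $F$ is closed under complex conjugation. Let $E=F\cap\mathbb R$.

By induction, every subexpression is given for large $s$ by a convergent Puiseux series with coefficients in $F$. Indeed, these series form a field, and each operation is either defined for all large $s$ or undefined for all large $s$. Moreover, a $j$-th root of $c\,s^r(1+\rho(s))$ with $\rho\to0$ is $c'\,s^{r/j}$ times the binomial series for $(1+\rho)^{1/j}$. Here $c'$ is a $j$-th root of $c$, which is real in the case of $\mathcal E_{real}$. It does not depend on $s$ for large $s$, since semialgebraic functions are eventually continuous. Taking real parts of the coefficients proves 1.

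For 2, we use two classical theorems [7]. By the *casus irreducibilis*, an irreducible rational cubic with three real roots has no root expressible by real radicals. This applies to $t^3-3t+1$. By Galois' criterion, no root of $t^5-t-1$ is expressible by complex radicals. ∎

### 5.3 The Lower Bound

We need one result on uniform distribution, which is a special case of [3, Thm. 1.3].

> If $h\in H_{\mathbb R}$ does not belong to $\mathbb Q[s]$, then the sequence $h(1),h(2),\dots$ is uniformly distributed modulo 1.

For $N\ge1$, the function $h(Ns)$ belongs to $\mathbb Q[s]$ iff $h$ does. So Weyl's criterion gives the following consequence.

> **(UD)** If $h_1,\dots,h_r\in H_{\mathbb R}$ are $\mathbb Q$-linearly independent modulo $s\,\mathbb Q[s]$, then $(\{h_1(s)\},\dots,\{h_r(s)\})$ is uniformly distributed in $[0,1)^r$ as $s$ runs through the positive multiples of any fixed $N$.

**Theorem 4 (Optimality).** Let $\mathcal E$ be a root class, and let $\mathcal T$ be a linear loop with polynomial closed form whose guard is a single inequation. Then $\mathcal T$ is equivalent to an $\mathcal E$-formula if and only if $\mathrm{val}(\mathcal T)\le\kappa(\mathcal E)$.

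*Proof.* The "if" direction is Theorem 3. So let $\mathrm{val}(\mathcal T)>\kappa(\mathcal E)$, and suppose that the $\mathcal E$-formula $\psi$ is equivalent to $\mathcal T$.

Take $E$ and $\alpha\notin E$ from Lemma 4. Replace $\alpha$ by $\{M\alpha\}$, where the integer $M$ is so large that the conjugates of $M\alpha$ are more than 1 apart. This preserves the degree and the property $\alpha\notin E$. Now Lemma 2 applies and yields $\beta$ and $\vec x(s)$. Let

$$\psi[s]:=\psi\big(\vec x(s),\,s,\,\vec a^{\,s}(\vec x(s))\big).$$

The arguments are rational polynomials in $s$ with integer values at 0. Whenever $s>0$ and they are integral, $\psi[s]$ holds iff $\mathcal T$ can be executed $s$ times from $\vec x(s)$.

By Lemma 3, there is an $N$ such that all integer terms of $\psi[s]$ agree with rational polynomials on the large multiples of $N$. From now on, $s$ ranges over these multiples. The remaining arguments of the inequations in $\psi[s]$ have the form $\lfloor g_i(s)\rfloor$. By Lemma 4, $g_i=g_i^++b_i$, where $g_i^+\in H_E$ and $b_i$ is bounded and semialgebraic.

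Choose a basis of the $\mathbb Q$-span of the $g_i^+$ modulo $s\,\mathbb Q[s]$, and divide it by a common denominator. This yields $h_1,\dots,h_r\in H_E$ that are linearly independent modulo $s\,\mathbb Q[s]$ and satisfy

$$g_i^+=f_i+\sum_{j=1}^r m_{ij}h_j\qquad\text{with } m_{ij}\in\mathbb Z,\quad f_i\in s\,\mathbb Q[s].$$

Enlarge $N$ so that all $f_i(s)$ are integers, and let $\theta_j(s)=\{h_j(s)\}$. Then

$$\lfloor g_i(s)\rfloor=g_i(s)-\Big\{b_i(s)+\sum_{j=1}^r m_{ij}\,\theta_j(s)\Big\}.$$

Regard the right-hand side as a function of a large real number $s$ and an independent vector $\vec\theta\in[0,1)^r$. The argument of the fractional part is bounded, so this function is semialgebraic. Hence there is a semialgebraic set $S\subseteq\mathbb R^{1+r}$ with

$$\psi[s]\iff(s,\vec\theta(s))\in S .$$

Membership in $S$ depends only on the signs of finitely many non-zero real polynomials in $s$ and $\vec\theta$. Choose a closed box $B\subseteq(0,1)^r$ with non-empty interior on which none of their leading coefficients with respect to $s$ vanishes. (For $r=0$, $B$ is a point.) By compactness, all signs are constant on $[s_0,\infty)\times B$ for some $s_0$. Thus

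$$\psi[s]\text{ has the same truth value for all large } s \text{ with } \vec\theta(s)\in B. \tag{$*$}$$

On the other hand, $h_1,\dots,h_r,\alpha s$ are linearly independent modulo $s\,\mathbb Q[s]$. The reason is that the coefficient of $s$ in every rational combination of the $h_j$ lies in $E$, whereas $\alpha\notin E$.

By (UD), there are infinitely many $s$ with $\vec\theta(s)\in B$ and $\|\alpha s-\beta\|<1/10$. Likewise, there are infinitely many $s$ with $\vec\theta(s)\in B$ and $\|\alpha s-\beta\|>2/5$. By Lemma 2, $\psi[s]$ is false for all large $s$ of the first kind and true for all large $s$ of the second kind. This contradicts $(*)$. ∎

The criterion is easy to check. If such a loop has degree $d\geq1$, then the coefficient of $t^d$ in its guard polynomial is affine in $\vec x$. So $\mathrm{val}(\mathcal T)=d/2-1$ if $d$ is even and this coefficient is a negative constant, and $\mathrm{val}(\mathcal T)=\lfloor d/2\rfloor$ otherwise.

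**Example 3.** Consider the loops

$$\textbf{while } x_1>0 \textbf{ do } (x_1,\dots,x_d)\leftarrow(x_1+x_2,\ \dots,\ x_{d-1}+x_d,\ x_d\pm1). \tag{$\mathcal T_d^{\pm}$}$$

Here $\mathcal T_2^+$ and $\mathcal T_2^-$ are the loops that motivate eventual increase and eventual decrease in [9]. The closed form of $x_1$ has the leading term $\pm t^d/d!$. By Theorem 4:

* $\mathcal T_4^-$ is equivalent to an $\mathcal E_1$-formula, but $\mathcal T_4^+$ is not.
* $\mathcal T_6^-$ is equivalent to an $\mathcal E_{real}$-formula, but $\mathcal T_6^+$ is not.
* $\mathcal T_{10}^-$ is equivalent to an $\mathcal E_{rad}$-formula, but $\mathcal T_{10}^+$ is not.

If we fix the update and let the guard vary, then only the degree matters.

**Corollary 2 (Thresholds for Linear Updates).** Let $\mathcal E$ be a root class, and let $\vec a$ be a linear update whose closed form is polynomial of degree $D$ in $t$. Then all loops with update $\vec a$ and a conjunctive linear guard are equivalent to $\mathcal E$-formulas if and only if $D\le2\kappa(\mathcal E)+1$.

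*Proof.* The "if" direction follows from Theorem 3. For the converse, choose $i$ and $\vec x\in\mathbb Z^m$ such that the $i$-th component of $\vec a^{\,t}(\vec x)$ has degree $D$ in $t$. One of the guards $x_i>0$ and $-x_i>0$ yields a loop with valley number $\lfloor D/2\rfloor$. Now apply Theorem 4. ∎

**Remark 1 (Combining Simpler Loops).** Let $\mathcal T$ be as in Theorem 4, with $\mathrm{val}(\mathcal T)>k\ge1$. Consider statements "$u>0$ and $\mathcal T'$ can be executed $u$ times from $\vec u$", where $\mathrm{val}(\mathcal T')\le k$ and $u,\vec u$ are integer terms. By Theorem 3, each of them is expressible as an $\mathcal E_k$-formula. So no Boolean combination of such statements and inequations between integer terms is equivalent to $\mathcal T$. In this sense, accelerations of loops with smaller valley numbers cannot be combined to accelerate $\mathcal T$.

**Remark 2 (Disjunctive Guards).** Theorem 3 does not extend to disjunctive guards. Consider

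$$\textbf{while } x_1>0\lor -x_1>0 \textbf{ do } (x_1,x_2)\leftarrow(x_1+x_2,\;x_2+2).$$

From $(-s,1)$, the value of $x_1$ after $t$ iterations is $t^2-s$. So for $s\ge2$, the loop can be executed $s$ times iff $s$ is not a square. By Lemma 3, every $\mathcal E_1$-formula has a constant truth value on these inputs for all large multiples $s$ of some $N$. These multiples include squares and non-squares. Hence integer division already fails in degree 2.

## 6 Related Work

### 6.1 Related Work on Acceleration

Finite monoid affine transformations and octagonal relations can be accelerated exactly in Presburger arithmetic [4, 5], and Boigelot [2] studies which linear transformations have definable closures. These classes do not include loops whose variables grow quadratically.

The closest work is the monotonicity-based approach of [8, 9, 13], on which [10, 11] build. Theorem 1 extends its tests in the first and last iteration by tests at iterations that depend on the input. Frohn, Giesl, Giesl, and Lommen [12] use boundedly many sample points, obtained from bounds on the number of real roots, to decide whether a linear loop with real eigenvalues has constant runtime. Their sample points bound the runtime and do not describe individual runs. We are not aware of an earlier exact quantifier-free technique with polynomial arithmetic and division for all quadratic or cubic loops, or of earlier lower bounds for acceleration with division or radicals.

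### 6.2 Related Work on Arithmetic with Rounding

Eliminating a quantifier by finitely many test points is the idea of virtual substitution [20], which uses the roots of the given polynomials. Over the integers, Lasaruk and Sturm [14] treat univariately non-linear formulas, but their results may contain bounded quantifiers. Mansutti and Starchak [17] use integer division to eliminate quantifiers in one-parametric Presburger arithmetic, where quantified variables occur linearly.

Closing a set of polynomials under derivatives and remainders is familiar from the Cohen–Hörmander method of real quantifier elimination. Expanding a polynomial in powers of one of minimal degree is an idea from MacLane's theory of key polynomials [15]. Lemma 1 adapts these ideas to valleys.

Mansour, Schieber, and Tiwari [16] show that perfect squares cannot be recognized with a constant number of arithmetic and floor operations. This already implies Remark 2. Applied to the guard polynomial $(t^2-y)^2$, it also shows that integer division fails for *some* quartic loop. Theorem 4 goes further in two respects: it classifies every linear loop with a polynomial closed form and a single inequation, and it allows rounded algebraic functions.

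Some restriction of the language is needed for any such lower bound. With both integer division and variable exponents, every Kalmár elementary function is denoted by a term [18]. Likewise, rounded roots can be described with auxiliary existentially quantified integer variables. Our lower bounds apply to neither extension.

## 7 Conclusion and Future Work

We presented an exact acceleration technique for loops with polynomial closed forms and conjunctive polynomial guards. It tests the guard next to roots of polynomials of at most half the degree of the loop, and it fits into the calculus of [9]. For loops of degree at most 3, it needs six tests and two integer divisions per inequation. For linear loops with a single inequation, we proved that the valley number determines which root classes suffice.

We have not implemented the technique, and two theoretical questions remain open. First, for guards with several inequations, the condition of Theorem 3 is only sufficient, since one inequation may rule out the valleys of another. Second, we do not know whether the thresholds 5, 9, and $2k+1$ for $k\ge2$ change if rounded roots may be passed to further divisions and roots. For $2k+1$, nesting might in particular exploit that quartic equations reduce to cubic and quadratic ones. The threshold 3 for integer division holds with arbitrary nesting.

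## References

1. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* 2nd ed., Springer, 2006.
2. B. Boigelot. On iterating linear transformations over recognizable sets of integers. *Theoret. Comput. Sci.* 309, 2003.
3. M. Boshernitzan. Uniform distribution and Hardy fields. *J. Anal. Math.* 62, 1994.
4. M. Bozga, C. Gîrlea, R. Iosif. Iterating octagons. *TACAS*, 2009.
5. M. Bozga, R. Iosif, F. Konečný. Fast acceleration of ultimately periodic relations. *CAV*, 2010.
6. S. Chen, N. Li, S. V. Sam. Generalized Ehrhart polynomials. *Trans. Amer. Math. Soc.* 364, 2012.
7. D. A. Cox. *Galois Theory.* 2nd ed., Wiley, 2012.
8. F. Frohn. A calculus for modular loop acceleration. *TACAS*, 2020.
9. F. Frohn, C. Fuhs. A calculus for modular loop acceleration and non-termination proofs. arXiv:2111.13952, 2021.
10. F. Frohn, J. Giesl. Proving non-termination and lower runtime bounds with LoAT. *IJCAR*, 2022.
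11. F. Frohn, J. Giesl. Accelerating loops with arrays. arXiv:2605.19499, 2026.
12. F. Frohn, J. Giesl, P. Giesl, N. Lommen. On deciding constant runtime of linear loops. arXiv:2601.08492, 2026.
13. D. Kroening, M. Lewis, G. Weissenbacher. Under-approximating loops in C programs for fast counterexample detection. *Formal Methods Syst. Des.* 47, 2015.
14. A. Lasaruk, T. Sturm. Weak integer quantifier elimination beyond the linear case. *CASC*, 2007.
15. S. MacLane. A construction for absolute values in polynomial rings. *Trans. Amer. Math. Soc.* 40, 1936.
16. Y. Mansour, B. Schieber, P. Tiwari. Lower bounds for computations with the floor operation. *SIAM J. Comput.* 20, 1991.
17. A. Mansutti, M. R. Starchak. One-parametric Presburger arithmetic has quantifier elimination. *MFCS*, 2025.
18. S. Mazzanti. Plain bases for classes of primitive recursive functions. *Math. Log. Q.* 48, 2002.
19. H. Osada. The Galois groups of the polynomials $X^n+aX^l+b$. *J. Number Theory* 25, 1987.
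20. V. Weispfenning. Quantifier elimination for real algebra: the quadratic case and beyond. *Appl. Algebra Engrg. Comm. Comput.* 8, 1997.
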